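# A SHARP THRESHOLD FOR STABLE OPTIMAL STATIONARY PROGRAMS IN LARGE GAUSSIAN GROWTH MODELS WITH QUADRATIC UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A von Neumann growth model is drawn at random, with $n$ activities, proportionally many goods, and independent Gaussian input and output coefficients of large mean. Endowments are uniform, and utility is a symmetric quadratic with Hessian $-\lambda\sqrt n\,\mathrm{Id}$. It is shown that each discount factor $\delta<1$ has an explicit critical curvature $\lambda_c>0$ for which the following holds with probability tending to one. If $\lambda>\lambda_c$, exactly one optimal stationary program is locally stable, and the complementary pivot algorithm finds it in at most $n^2\log n$ pivots. If $\lambda<\lambda_c$, in particular if utility is linear, none is locally stable.

## 1. INTRODUCTION

The existence of optimal stationary programs in discounted multisector growth models goes back to Sutherland [19]. Hansen and Koopmans [14] approximated such programs by a fixed point method. Dantzig and Manne [9] computed them by Lemke's algorithm when utility is linear, and Chung and Gale [8] did so for concave quadratic utility. This leaves two questions. Do optimal programs approach the stationary program that has been computed? And does the computation end in reasonable time?

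Stability is known under curvature conditions, or when the discount factor exceeds a bound depending on the model [7], [15], [18]. In general, however, optimal programs can be chaotic [6]. Lemke's algorithm can take exponentially many steps [16]. Its classical average-case analysis [1] concerns linear programs, which here means linear utility and no discounting.

The purpose of this paper is to answer both questions for a large Gaussian economy at a fixed discount factor. We find the exact curvature of utility below which no stationary program is stable. Above that curvature there is exactly one stable program, and the algorithm of [8], unmodified, reaches it in polynomially many pivots. The deciding quantity is the ratio of scarce goods to activities in use. Stability requires it to be below $(1+\delta)^2/(2+2\delta^2)$, whereas with linear utility it equals one.

The closest earlier work is in statistical physics. De Martino and Marsili [10] studied the expansion rate of a random von Neumann model. Berg and Weigt [5] and Galla [12] studied Gaussian games with correlated payoffs by non-rigorous methods, and our equation (3.1) is a self-consistency equation of the kind used there. Equilibria of random differential equations have been counted by the Kac–Rice formula, for example in [4] and [17], and [4] exhibits a phase in which all of them are unstable. We borrow this method of counting. The spectrum of a product of correlated rectangular Gaussian matrices, which underlies the ratio above, is described in [2].

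In our problem stability refers to an infinite horizon optimization, and it depends on a determinant having no zeros in an annulus. Section 4 shows that this property forces a small Jacobian, for all bases at once. That is what allows the stable solutions to be located without counting the unstable ones.

## 2. THE MODEL AND THE STABILITY CONDITIONS

An economy with $m$ goods and $n$ activities has input and output matrices $A$ and $B$, an endowment $b>0$, a discount factor $\delta\in(0,1)$, and utility
$$\omega(x)=c\cdot x-\tfrac d2|x|^2,\qquad d\ge0 .$$
In this section $0<B\le\beta'A$ entrywise for some $\beta'<1$.

A sequence $x_t\ge0$ with $Ax_{t+1}\le Bx_t+b$ is a *program*. It is *optimal* if it maximizes $\sum\delta^t\omega(x_t)$ for its $x_0$. Programs starting in a bounded set are uniformly bounded.

**Definition:**

An optimal stationary program $x$ is *stable* if, for every $\varepsilon>0$, each $x_0\ge0$ close enough to $x$ starts an optimal program that stays within $\varepsilon$ of $x$. It is a *local turnpike* if there are $C$ and $q<1$ such that all optimal programs starting near $x$ satisfy $|x_t-x|\le Cq^t|x_0-x|$.

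As in [8], $x$ is *competitive* if for some $p$
$$u=b-(A-B)x,\quad v=(A-\delta B)^Tp+dx-c,\quad x,p,u,v\ge0,\quad p\cdot u=x\cdot v=0.\tag{2.1}$$

More generally, call $(x_t,p_t)\ge0$ a *competitive path* if the slacks $u_t=b+Bx_{t-1}-Ax_t$ and $v_t=A^Tp_t-\delta B^Tp_{t+1}+dx_t-c$ are non-negative and orthogonal to $p_t$ and $x_t$ respectively. Let $\tilde x_t=x_t+\Delta_t$ be another program, with $\Delta_0=0$ and slacks $\tilde u_t$. Summation by parts gives the usual value loss identity
$$\sum_{t=1}^T\delta^t\big(\omega(x_t)-\omega(\tilde x_t)\big)=\sum_{t=1}^T\delta^t\Big(\tfrac d2|\Delta_t|^2+v_t\cdot\tilde x_t+p_t\cdot\tilde u_t\Big)+\delta^{T+1}p_{T+1}\cdot B\Delta_T.\tag{2.2}$$

The next fact is classical [14], [19]. We include a proof under our assumptions.

**Lemma 1:**

A stationary program is optimal if and only if it is competitive.

■ Sufficiency follows from (2.2). Conversely, let $x$ be optimal, and let $\Psi(y)$ be the optimal value when $y$ is the supply of goods in the first period. This function is concave and nondecreasing, and its superdifferential at $y^*=Bx+b>0$ is nonempty and compact. For $p\in\partial\Psi(y^*)$ and $x'\ge0$,
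$$\omega(x')+\delta\Psi(Bx'+b)\le\Psi(Ax')\le\Psi(y^*)+p\cdot(Ax'-y^*).$$
At $x'=x$ the left side is $\Psi(y^*)$. Hence $p\cdot u=0$, and $x$ maximizes $\omega(x')+\delta\Psi(Bx'+b)-p\cdot Ax'$. So some $p'\in\partial\Psi(y^*)$ satisfies $A^Tp-\delta B^Tp'\ge\nabla\omega(x)$, with equality on the support of $x$. Iterating $p\mapsto p'$ and taking a limit of averages gives (2.1). ■

A *basis* is a set $I$ of $k$ goods together with a set $J$ of $l\ge k$ activities. Put
$$X(z)=(A-zB)_{IJ},\qquad f(z)=\det\big(X(z)X(\delta/z)^T\big),\qquad M(z)=\begin{pmatrix}d\,\mathrm{Id}&X(\delta/z)^T\\-X(z)&0\end{pmatrix}.$$
Then $\det M(z)=d^{\,l-k}f(z)$, and $M(1)$ is a principal submatrix of the matrix of (2.1). Let $\mathcal A=\{\delta<|z|<1\}$.

For Gaussian data the following hold almost surely, and we assume them. The matrix $A_{IJ}B_{IJ}^T$ is invertible. If $k<l$, then $X(z)$ has rank $k$ for every complex $z$. If $k=l$, the zeros of $\det X$ are simple, and $z$ and $\delta/z$ are never both zeros.

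The next lemma adapts the familiar characteristic root test [15] to inequality constraints.

**Lemma 2:**

Let $(x,p)$ be a strictly complementary solution of (2.1) whose supports $J,I$ form a basis with $k\ge1$. Assume $d>0$ if $k<l$.

(a) If $k<l$ and $f$ has no zero in $\overline{\mathcal A}$, then $x$ is a local turnpike.

(b) If $f$ has a zero in $\mathcal A$, then $x$ is not stable.

■ Write $A,B$ for the $I\times J$ blocks. Small deviations $(y_t,\pi_t)$ supported on the basis give a competitive path when
$$Ay_{t+1}=By_t,\qquad dy_t+A^T\pi_t-\delta B^T\pi_{t+1}=0.\tag{2.3}$$

(a) A change of $x_0$ prescribes $Ay_1$. Consider the operator $(y_t)\mapsto(Ay_1,Ay_2-By_1,\dots)$ on sequences with $\sum\delta^t|y_t|^2<\infty$. It is onto, because $X(z)$ has full rank everywhere and so has a polynomial right inverse. The preimage of least norm lies in the range of the adjoint. This gives a solution of (2.3), square summable with weights $\delta^t$ and linear in $x_0-x$.

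Eliminating $y_t$ shows that $\pi_t$ is a sum of terms (polynomial in $t$)$\,\cdot z^{-t}$ with $f(z)=0$. Summability requires $|z|>\sqrt\delta$, hence $|z|>1$. So the deviations decay geometrically. For $x_0$ near $x$ they form a competitive path, which by (2.2) is the only optimal program.

(b) We first find $z\in\mathcal A$, $y\neq0$ and $\pi$ such that $z^{-t}(y,\pi)$ solves (2.3). If $k<l$, then $f(z)=f(\delta/z)$ and $f>0$ on $|z|=\sqrt\delta$. Take a zero with $|z|>\sqrt\delta$, a null vector $\pi$ of $X(z)X(\delta/z)^T$, and $y=-X(\delta/z)^T\pi/d$. If $k=l$, take $z$ and $y$ with $X(z)y=0$, and solve $X(\delta/z)^T\pi=-dy$.

For complex $\vartheta$ of small fixed modulus, the path
$$(x_t,p_t)=(x,p)+\mathrm{Re}\big(\vartheta z^{T-t}(y,\pi)\big),\qquad 0\le t\le T+1,$$
is competitive, with strict complementarity uniform in $T$. One may follow it up to time $T$ and then shut down. So by (2.2) every optimal $\tilde x$ starting from $x_0$ satisfies
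$$d|\Delta_{T-j}|^2+e_{T-j}\le C\delta^j,\qquad e_t=|\tilde x_{t,J^c}|+|\tilde u_{t,I}|,\quad e_0=0,$$
with $C$ independent of $T$ and $j$. If $k<l$, this gives $|\Delta_{T-j}|\le C\delta^{j/2}=o(|z|^j)$.

If $k=l$, take $g\ne0$ with $g^TX(z)=0$. Then $g^TBy\ne0$, since the zero is simple. The numbers $\zeta_t=g^TB\Delta_{t,J}$ satisfy $\zeta_0=0$ and $z\zeta_t=\zeta_{t-1}+O(e_t+e_{t-1})$. Therefore
$$|\zeta_{T-j}|\le C\sum_{i\ge0}|z|^{-i}\delta^{j+i}=o(|z|^j).$$

In either case we can fix a large $j$, and then the argument of $\vartheta$, so that $|\tilde x_{T-j}-x|$ is bounded away from zero for all $T>j$. But $x_0\to x$ as $T\to\infty$. ■

## 3. THE CASE OF A RANDOM TECHNOLOGY

Fix $\alpha>0$, $\beta,\delta\in(0,1)$ and $\lambda\ge0$. Let $n\to\infty$ with
$$m/n\to\alpha,\qquad d/\sqrt n\to\lambda,\qquad \mu/\sqrt{\log n}\to\infty,\qquad\mu\le n^{O(1)}.$$
Let $G,H$ be independent $m$ by $n$ matrices of independent standard normal entries, and let $\mathbf 1$ denote a vector of ones. The economy is
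$$A=\mu\mathbf 1\mathbf 1^T+G,\qquad B=\beta\mu\mathbf 1\mathbf 1^T+H,\qquad b=b_0\mathbf 1,\qquad c=c_0\mathbf 1,$$
where $b_0=(1-\beta)\mu$ and $c_0=(1-\beta\delta)\mu$. These two constants normalize total activity and total price to about one.

An event has *overwhelming probability* if it fails with probability $O(n^{-C})$ for every $C$. Let $\Omega$ be the event that $G,H$ have norms at most $C\sqrt n$ and entries of modulus at most $(\mu\sqrt{\log n})^{1/2}=o(\mu)$. It has overwhelming probability. On $\Omega$ the assumptions of Section 2 and of [8] hold, so an optimal stationary program exists. The letters $C$ and $\gamma$ denote large and small positive constants, which may change from line to line.

Put $\sigma_1=\sqrt2$ and $\sigma_2=\sqrt{1+\delta^2}$. Corresponding entries of $U=(G-H)/\sigma_1$ and $V=(G-\delta H)/\sigma_2$ have correlation
$$\rho=\frac{1+\delta}{\sigma_1\sigma_2},\qquad \tfrac12<\rho^2<1.$$

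Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $w_j(s)=E[(s+Z)^j;\,s+Z>0]$, so that $w_0=\Phi$. Define $\tau=\tau(s)$ by
$$\alpha\,w_2(s)\,w_2(\tau)=\rho^2w_0(s)^2,\tag{3.1}$$
and put
$$\kappa(s)=\frac{\alpha w_0(\tau)}{\rho^2w_0(s)}=\frac{w_0(s)w_0(\tau)}{w_2(s)w_2(\tau)},\qquad \Lambda(s)=\frac{\sigma_2}{\sqrt\alpha}\,\big(1-\rho^2\kappa(s)\big)\,\frac{w_1(s)\sqrt{w_2(\tau)}}{w_1(\tau)}.$$

We shall use $w_1=\varphi+sw_0$, $w_2=w_0+sw_1$, $w_1'=w_0$ and $w_2'=2w_1$. Let $S=1-w_1^2/(w_0w_2)$ and $\nu=Sw_2/w_0=1-\varphi w_1/w_0^2$. Then
$$0<S\le\tfrac12,\qquad 0<\nu<1,\qquad S(s)S(\tau)=\kappa(s)\nu(s)\nu(\tau).\tag{3.2}$$
The bound $S\le\frac12$ says that $w_2$, a convolution of log-concave functions, is log-concave.

**Lemma 3:**

The equation $\kappa(s)=1$ has a unique root $s_c$, and $\kappa<1$ exactly for $s>s_c$. On $[s_c,\infty)$ the function $\Lambda$ is positive and increases strictly to infinity.

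■ Let $j=w_1/w_2$, so that $\varphi/w_0=j-sS$. Differentiating (3.1) gives $j(\tau)\tau'=-sS(s)$. Hence
$$(\log\kappa)'=\frac{\varphi(\tau)}{w_0(\tau)}\tau'-\frac{\varphi(s)}{w_0(s)}=-j(s)+\frac{s\tau S(s)S(\tau)}{j(\tau)}.$$
The first expression is negative if $s>0$, and the second if $s\tau\le0$. In the remaining case $s,\tau<0$ we have $\kappa>1$, and this case occurs as $s\to-\infty$. Also $\kappa\to0$ as $s\to\infty$. This proves the first assertion.

The last factor of $\Lambda$ is at least $w_1(s)$. Its logarithmic derivative is
$$\frac{w_0(s)}{w_1(s)}+\frac{sS(s)S(\tau)}{1-S(\tau)},$$
which is positive by (3.2) and $w_0+sw_1>0$. ■

Define $\lambda_c=\Lambda(s_c)$. It depends only on $\alpha$ and $\delta$. We can now state the main result.

**Theorem:**

In the random economy above, the following hold with probability tending to one.

(a) If $\lambda>\lambda_c$, exactly one optimal stationary program is stable, and it is a local turnpike. Lemke's algorithm for (2.1), with covering vector $\mathbf 1$, ends at this program after at most $n^2\log n$ pivots.

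(b) If $0\le\lambda<\lambda_c$, no optimal stationary program is stable.

In case (a), the fractions of activities used and of goods with positive price converge in probability to $\Phi(s)$ and $\Phi(\tau(s))$, where $s>s_c$ solves $\Lambda(s)=\lambda$.

## 4. THE DETERMINANT OF A STABLE BASIS

For a basis put $F=(1+\delta)^k\,l!/(l-k)!$.

**Lemma 4:**

Fix $\varepsilon>0$. With overwhelming probability, every basis whose $f$ has no zero in $\mathcal A$ satisfies $|f(1)|\le e^{\varepsilon n}F$.

■ *Step 1.* On the circle $|z|=\sqrt\delta$ we have $f=\det XX^*=\prod_iD_i^2$, where $D_i$ is the distance of row $i$ of $X(z)$ from the span of the earlier rows. Given those rows, $D_i$ is the length of a Gaussian vector whose real covariance has eigenvalues in $[0,1+\delta]$ and trace $(1+\delta)(l-i+1)$.

By comparison of Laplace transforms, the negative moments of $D_i^2$ are at most those of $(1+\delta)\chi^2_{l-i+1}$. By comparison of cumulants, so are the positive integer moments when the row has mean zero. A rotation of $\mathbb R^I$ puts the whole mean in the first row without changing $f$. Hence, for each fixed integer $q\geq1$,
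$$E\big(f(z)/F\big)^q\le n^C,\qquad E\Big(F\Big/\prod_{i\le k-2q}D_i(z)^2\Big)^q\le n^C.\tag{4.1}$$

*Step 2.* Fix $\varepsilon'>0$, $C_1$, and a closed arc $\Gamma$ of the open upper half of the circle. We claim that for large $n$ each basis with $k\ge\varepsilon'n$ satisfies
$$P\big(\max_\Gamma f\le e^{-\varepsilon'n}F\big)\le e^{-C_1n}.\tag{4.2}$$

Fix a row $i$ and distinct $z_1,\dots,z_L\in\Gamma$. Let $A',B'$ consist of the other $k-1$ rows and the first $k$ columns of the blocks. Choose unit null vectors $y_j$ of $A'-z_jB'$. Let $\sigma$ be the least singular value of the matrix with the $2L$ columns $\mathrm{Re}\,y_j,\mathrm{Im}\,y_j$. We show that $\sigma\ge n^{-C}$ outside probability $O(n^{-k})$.

Let $\chi$ be the minimum, over real subspaces $E$ of dimension $h\in[1,2L]$, of the $h$-th largest singular value of $(y,y')\mapsto A'y+B'y'$ on $E\times E$. If $\chi\le\epsilon$, this map has norm at most $\epsilon$ on an $(h+1)$-dimensional subspace of some $E\times E$. Outside probability $e^{-n^2}$ the norms of $A',B'$ are at most $n^C$, so it suffices to test a net of $(n^C/\epsilon)^{hk+4h^2}$ such subspaces. Each passes with probability at most $(C\epsilon)^{(h+1)(k-1)}$. Taking $\epsilon$ to be a sufficiently negative power of $n$ gives $\chi\ge n^{-C}$ outside probability $O(n^{-k})$.

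Now restrict $A',B'$ to a real space of dimension $2L$ containing all $\mathrm{Re}\,y_j,\mathrm{Im}\,y_j$, and to its image. This does not decrease $\chi$. If $\chi>0$, then $\dim(A'E+B'E)\ge\dim E$ for every subspace $E$. By Kronecker's normal form some $A'-z_0B'$ with $z_0$ real is then injective. After applying a left inverse, the $y_j$ and $\bar y_j$ are eigenvectors of one matrix for distinct eigenvalues, so $\sigma>0$.

Scale $A',B'$ to norm at most one. Then $\chi$ and $\sigma$ are continuous semialgebraic functions on a compact semialgebraic set independent of $n$, and $\sigma=0$ implies $\chi=0$. Łojasiewicz's inequality gives $\sigma\ge\gamma\chi^N$ for a constant $N$. This proves the bound on $\sigma$.

The distance $D_i(z_j)$ is at least the modulus of the product of row $i$ of $X(z_j)$ with $y_j$. Row $i$ of $G$ is independent of the $y_j$. Therefore
$$P\big(D_i(z_j)\le\epsilon\text{ for all }j\le L\big)\le(n^C\epsilon)^{2L}+O(n^{-k}).\tag{4.3}$$

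Take $2qL$ points of $\Gamma$. By (4.1), outside probability $n^Ce^{-q\varepsilon'n/2}$ the first $k-2q$ factors $D_i^2$ have product at least $e^{-\varepsilon'n/2}F$ at all of them. If also $\max_\Gamma f\le e^{-\varepsilon'n}F$, then one of the last $2q$ rows has $D_i\le e^{-\varepsilon'n/8q}$ at $L$ of the points. Choosing first $q$ and then $L$ large, we obtain (4.2) from (4.3).

*Step 3.* Put $g=n^{-1}\log|f/F|$. On $\Omega$ all singular values of $X(z)$ but one are $O(\sqrt n)$, so $g\le(k/n)\log(Cn/k)+o(1)$ on $\overline{\mathcal A}$. Thus $g$ is bounded above, and $g(1)>\varepsilon$ keeps $k/n$ away from zero.

There are at most $2^{m+n}$ bases, so (4.1) and (4.2) can be applied to all of them at once. If the lemma failed, a diagonal argument would give a sequence of functions $g$, harmonic in $\mathcal A$ and uniformly bounded above, with these properties:

- $g(1)>\varepsilon$;
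- $\limsup g\le0$ on a dense subset of the circle;
- $\liminf\max_\Gamma g\ge0$ for every arc $\Gamma$.

By Harnack's theorem a subsequence converges locally uniformly to a harmonic function vanishing on the upper half circle. The limit is invariant under $z\mapsto\delta/\bar z$, so its normal derivative vanishes there too. It is therefore identically zero.

Finally, $z^kf(z)$ has at most $2k$ zeros $\zeta$, all outside $\mathcal A$. For real $y<1$ near one, each satisfies $|1-\zeta|\le(1+C(1-y))|y-\zeta|$. Hence $g(1)\le g(y)+C(1-y)$, contradicting $g(1)>\varepsilon$. ■

## 5. COUNTING THE SOLUTIONS

Lemke's algorithm adds $\theta\mathbf 1$ to both $u$ and $v$. A *solution* will mean a triple $(x,p,\theta)$, with $0\le\theta<c_0$, satisfying (2.1) so modified. We write $I,J$ for the supports of $p,x$.

Almost surely $\mathbf 1$ is not in the column span of any submatrix of $A-B$ with more rows than columns. So at most $l$ of the $u_i$ vanish, and $(I,J)$ is a basis. If $d=0$, the same argument for $v$ gives $k=l$. The $I\times J$ block determines $(x,p)$ as an affine function of $\theta$. Given this block, the other slacks are independent with continuous distributions, apart from the trivial case $p=0$.

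Consequently, almost surely, all solutions with $\theta=0$ are strictly complementary, and at any other solution at most one variable vanishes together with its slack. We call such a point a *corner*. It has two bases: $(I,J)$, and $(I,J)$ with the extra index added.

For $p\neq0$ put $\hat x=x/|x|$, $\hat p=p/|p|$, $\xi=\mathbf 1\cdot\hat x$, $\eta=\mathbf 1\cdot\hat p$, and
$$s=\frac{c_0-\theta-c_0\mathbf 1\cdot p}{\sigma_2|p|},\qquad\tau=\frac{b_0\mathbf 1\cdot x-b_0-\theta}{\sigma_1|x|},\qquad r=\frac{d|x|}{\sigma_2|p|}.$$
For now $s$ and $\tau$ are not assumed to satisfy (3.1). We have
$$u=-\sigma_1|x|\,(U\hat x+\tau\mathbf 1),\qquad v=\sigma_2|p|\,(V^T\hat p+r\hat x-s\mathbf 1).\tag{5.1}$$

On $\Omega$, one equation $u_i=0$ and one equation $v_j=0$ give
$$\mathbf 1\cdot x=(1+o(1))\Big(1+\frac\theta{b_0}\Big),\quad\mathbf 1\cdot p\le(1+o(1))\Big(1-\frac\theta{c_0}\Big),\quad\frac{\sigma_2r\xi}{\sqrt n\,\eta}=\frac{d\,\mathbf 1\cdot x}{\sqrt n\,\mathbf 1\cdot p}\ge\lambda-o(1).\tag{5.2}$$
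If $\theta=0$, then $p\neq0$ and both inequalities are asymptotic equalities. This follows from $v_j\ge0$ at the smallest $x_j$. We restrict all counts to points satisfying (5.2).

Fix a small $\varepsilon_1<\Phi(s_c)/4$, to be specified in Lemma 7. Let $K(z)$ be the compression of $M(z)$ to $\mathbf 1^\perp\times\mathbf 1^\perp$. It does not involve $\mu$.

**Definition:**

A basis is *regular* if $l>k$, $l\ge2\varepsilon_1n$, and the least singular value of $K(z)$ is at least $\gamma_0\sqrt n$ throughout $\overline{\mathcal A}$.

The constant $\gamma_0>0$ will be taken small enough for Lemmas 5 and 8. For $k\ge1$, the remaining 2 by 2 block of $M(z)$ has off-diagonal entries of order $\mu\sqrt{kl}\gg\sqrt n$. On $\Omega$ its Schur complement is therefore $K(z)+o(\sqrt n)$. So a regular basis satisfies
$$\|M(z)^{-1}\|\le C/\sqrt n\ \text{ on }\overline{\mathcal A},\qquad f(1)>0,\tag{5.3}$$
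the last because $f(\sqrt\delta)\ge0$ and $f$ has no zero on $[\sqrt\delta,1]$. For $k=0$ we have $M=d\,\mathrm{Id}$ and $f=1$.

**Lemma 5:**

There are $\varepsilon_2>0$ and $C$ such that, with overwhelming probability, every solution with $p\ne0$ and $l\ge\varepsilon_1n$ has the following properties.

(a) If $k\le\varepsilon_2n$, then $\theta>0$, and if $\lambda>0$ its basis is regular (both bases, at a corner).

(b) If $k>\varepsilon_2n$, then $|s|,|\tau|,r/\sqrt n\le C$.

■ By (5.1), $r\hat x=(s\mathbf 1-V^T\hat p)_+$. On $\Omega$, (5.1) also gives $\tau\le C$ and $s\ge-C/\sqrt{\varepsilon_1}$.

(a) Fix a large $s_0$. For fixed $\hat p$ and $|s|\le s_0$, the quantity
$$n^{-1}\,U^T\hat p\cdot(s\mathbf 1-V^T\hat p)_+$$
is an average of independent subexponential variables of mean $-\rho\Phi(s)$. On $\Omega$ it is Lipschitz in $(\hat p,s)$ with bounded constant. For small $\varepsilon_2$, Bernstein's inequality and a net show that it is below $-\rho\Phi(-s_0)/2$ for all $|s|\le s_0$ and all $\hat p$ with at most $\varepsilon_2n$ nonzero entries. At a solution with $|s|\le s_0$ it equals $-r\tau\eta/n\ge-C(s_0)\sqrt{\varepsilon_2}$. These bounds conflict for small $\varepsilon_2$, so $s>s_0$.

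It follows that $n-l\le Cn/s_0^2$ and $r\xi\ge(s_0-C)n$. The second inequality excludes $\theta=0$, by the equality case of (5.2). The first shows that the number of possible bases has arbitrarily small exponential rate when $s_0$ is large and $\varepsilon_2$ small.

For each such basis, stack the compressions of $G_{IJ}$ and $H_{IJ}$. The Gram matrix of the resulting $2(k-1)$ Gaussian rows is within $l/10$ of $l\,\mathrm{Id}$ outside probability $e^{-\gamma n}$, with $\gamma$ absolute. The product of the compressions of $X(z)$ and $X(\delta/z)^T$ is then within $l/5$ of $(1+\delta)l\,\mathrm{Id}$. Since $d$ is of order $\sqrt n$, regularity follows.

(b) We have $|\tau|\sqrt k\le\|U\|$. If $s$ is large, then $|\hat x-\mathbf 1/\sqrt n|\le C/s$. Since $U\hat x$ has $k$ equal coordinates, the standard normal vector $U\mathbf 1/\sqrt n$ would have $\varepsilon_2n/2$ coordinates in an interval of length $C/(s\sqrt{\varepsilon_2})$. With overwhelming probability this bounds $s$, and hence $r/\sqrt n$. ■

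We now apply the Kac–Rice formula [3, Chapter 6]. It expresses the expected number of zeros of a Gaussian field as the integral of its density at zero times the conditional expectation of its absolute Jacobian. Our field is $(x_J,p_I)\mapsto(v_J,u_I)$, with Jacobian $d^{\,l-k}f(1)$. Write $P',E'$ for the law of the block given $u_I=0$, $v_J=0$.

The vectors $U_{IJ}\hat x$ and $V_{IJ}^T\hat p$ are standard normal. They are independent, except that their components along $\hat p$ and $\hat x$ have correlation $\rho$. Put $a=s\xi$, $a'=\tau\eta$, and
$$Q(y,y')=\frac{y^2-2\rho yy'+y'^2}{2(1-\rho^2)},$$
$$W=\Phi(-s)^{n-l}\varphi(s)^l\;\Phi(-\tau)^{m-k}\varphi(\tau)^k\;\frac{\rho^kr^{l-k}\,l!}{(l-k)!}\,\exp\Big(\frac{a^2+a'^2}2-Q(a-r,-a')\Big).$$
The powers of $\Phi$ account for the slacks outside the basis.

Pass to polar coordinates, and then from $(\log|x|,\log|p|)$ to $(\tau,s)$. By (5.2) the last change contributes a factor at most $C\mu^{-2}$. So the expected number of solutions with $\theta=0$ having a property $\mathcal P$ of the point and its block is at most
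$$C\mu^{-2}\sum_{I,J}\int E'\big[\,|f(1)|/F;\ \mathcal P\,\big]\,W\,d\hat x\,d\hat p\,ds\,d\tau.\tag{5.4}$$

The *profile* of a point is $(s,\tau,l/n,k/n,\xi/\sqrt n,\eta/\sqrt n,r/\sqrt n)$. Define $R,R'>0$ by $R^2=l+aR$ and $R'^2=k+a'R'$. Call a profile *balanced* if
$$\frac ln=w_0(s),\quad\frac kn=\alpha w_0(\tau),\quad\frac{\xi^2}n=\frac{w_1(s)^2}{w_2(s)},\quad\frac{\eta^2}n=\frac{\alpha w_1(\tau)^2}{w_2(\tau)},\quad RR'=\rho l,\quad r=R\Big(1-\frac kl\Big).\tag{5.5}$$
The first four equations give $R^2=nw_2(s)$ and $R'^2=\alpha nw_2(\tau)$. So a balanced profile satisfies (3.1) and is determined by $s$. It has
$$k/l=\rho^2\kappa(s),\qquad\sigma_2r\xi/(\sqrt n\,\eta)=\Lambda(s).\tag{5.6}$$

**Lemma 6:**

Bounded profiles at a fixed positive distance from the balanced ones contribute at most $e^{-\gamma n}$ to $\sum_{I,J}\int W$, uniformly in $\theta$.

■ Fix $s,\tau$. Under a *reference law*, let $(J,\hat x)$ be the support and direction of the positive part of $n$ independent $N(s,1)$ variables. Obtain $(I,\hat p)$ independently from $m$ variables $N(\tau,1)$. The density of $(J,\hat x)$ is
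$$\Phi(-s)^{n-l}\varphi(s)^le^{a^2/2}\int_0^\infty y^{l-1}e^{-(y-a)^2/2}dy.$$
Integrating near $y=R$ shows that the integral is at least $\gamma(l+R^2)^{-1/2}R^le^{-l^2/2R^2}$. The same holds for $(I,\hat p)$.

For all $h,h'$ we have $Q(y,y')\ge hy+h'y'-(h^2+2\rho hh'+h'^2)/2$. Taking $h=-l/R$ and $h'=k/R'$ gives
$$Q(a-r,-a')\ge\frac{l^2}{2R^2}+\frac{k^2}{2R'^2}+\frac{lr}R+\frac{\rho kl}{RR'}-l-k.$$
Let $\psi(y)=y-1-\log y\ge(\sqrt y-1)^2$. By Stirling's formula, whenever $|s|,|\tau|\le n^{O(1)}$,
$$\frac W{\text{reference density}}\le n^C\exp\Big(-(l-k)\,\psi\Big(\frac{lr}{(l-k)R}\Big)-k\,\psi\Big(\frac{\rho l}{RR'}\Big)\Big).\tag{5.7}$$
When $k=l$ the first term in the exponent is read as $-lr/R$.

For bounded $s,\tau$, the first four equations of (5.5) hold to any fixed accuracy outside exponentially small reference probability. When they do, a fixed violation of either of the last two makes (5.7) exponentially small. ■

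**Lemma 7:**

If $\varepsilon_1$ is small enough, then with probability tending to one no solution with $\theta=0$ has $l\le\varepsilon_1n$.

■ We have $|f(1)|^2\le\det X(1)X(1)^T\cdot\det X(\delta)X(\delta)^T$. Rotate $\mathbb R^I$ so that its first axis is along $\mathbf 1$ and $\hat p$ lies in the span of the first two. Under $P'$ the later rows are independent and centered, with covariance at most the unconditional one. Only the first row involves $\mu$. Hence
$$E'|f(1)|/F\le C\mu^2(l+|s|+|\tau|+r)^C\rho^{-k}.$$

On $\Omega$, (5.1) and (5.2) give $|s|,|\tau|,r\le Cn$. If $s>-2$ or $\tau>-2$, the event $k\le l\le\varepsilon_1n$ has reference probability at most $e^{-\gamma n}$, with $\gamma$ independent of small $\varepsilon_1$. By (5.7) this part of (5.4) tends to zero.

Suppose $s,\tau\le-2$. Then $\varphi(s)/\Phi(s)\le5|s|/4$, so
$$\tbinom nl\Phi(-s)^{n-l}\varphi(s)^l\le P_n\,(5|a|/4)^l\xi^{-l},\qquad P_n=\tbinom nl\Phi(-s)^{n-l}\Phi(s)^l\le1.$$
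Also $\int\xi^{-l}d\hat x=1/(l-1)!$, as one sees by integrating $e^{-\mathbf 1\cdot x}$ over the orthant. The same facts hold for $\hat p$. Since $\rho^2>\frac12$,
$$Q(a-r,-a')-\tfrac12(a^2+a'^2)\ge2|a|r+2|aa'|+r^2+\tfrac15(a^2+a'^2).$$
Apply $y^je^{-2y}/j!\le2^{-j}$ to $(|a|r)^{l-k}/(l-k)!$ and to $|aa'|^k/k!$, and use $\xi,\eta\ge1$. The contribution of $(k,l,s,\tau)$ to (5.4) is at most
$$CP_n\,(l+|s|+|\tau|)^C\,(25/32)^l\,e^{-(s^2+\tau^2)/5}.$$
Since $P_n\to0$ for fixed $l$ and $s$, dominated convergence finishes the proof. ■

## 6. THE TECHNOLOGY GIVEN A SOLUTION

In this section $x$ and $p$ may have zero coordinates within the basis, so that both bases of a corner are covered.

**Lemma 8:**

Let $\lambda>0$, and let $\Sigma$ be a compact set of balanced profiles with $\kappa<1$. If $\gamma_0$ is small, then for all profiles near $\Sigma$ the basis is regular outside $P'$-probability $e^{-\gamma n}$.

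■ The conditions on $k,l$ follow from (5.6) and $s>s_c$. The minimum over $\overline{\mathcal A}$ of the least singular value of $K(z)$ is a $C$-Lipschitz function of the Gaussian entries. By concentration and compactness, it suffices to bound it below by $\gamma\sqrt n$ in probability along any sequence of profiles converging to a point of $\Sigma$. With probability tending to one, $K(z)$ is $C\sqrt n$-Lipschitz in $z$. So we may fix $z$. Write $z^*=\delta/z$.

*The interior block.* Restrict to vectors orthogonal to $\mathbf 1,\hat x$ and to $\mathbf 1,\hat p$. There $G,H$ are independent standard matrices $G_0,H_0$, unaffected by the conditioning. Let $X_0=G_0-zH_0$ and $Y_0=G_0-z^*H_0$. We claim that in probability
$$\|(X_0Y_0^T)^{-1}\|\le C/n,\qquad\operatorname{tr}(X_0Y_0^T)^{-1}=\frac k{(1+\delta)(l-k)}+o(1).\tag{6.1}$$

We use two published results. First, independent GOE matrices are strongly asymptotically free from deterministic matrices [11, Section 4.2]. Applied to off-diagonal blocks, this says that normalized traces and norms of polynomials in $G_0/\sqrt n$, $H_0/\sqrt n$ and their transposes converge to those of a free pair $g,h$ of rectangular circular elements. Second, the spectral radius of an $R$-diagonal element equals its $L^2$ norm [13, Section 4].

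The law of $(g,h)$ is invariant under 2 by 2 unitary matrices. The vectors $(1,-z)$ and $(1,-\overline{z^*})$ have inner product $1+\delta$, and on $\overline{\mathcal A}$ the product of their lengths is at most $\sigma_1\sigma_2$. So the limit of $X_0Y_0^T/n$ has the law of
$$(1+\delta)\,gg^*\big(1+\vartheta\,(gg^*)^{-1}gh^*\big),\qquad0\le\vartheta^2\le\rho^{-2}-1.$$
The element $(gg^*)^{-1}gh^*$ is $(gg^*)^{-1/2}$ times a free circular element, so it is $R$-diagonal. Its squared $L^2$ norm is $\lim k/(l-k)$. Since $\lim k/l<\rho^2$, the Neumann series for the inverse converges. Only its first term has nonzero trace. This proves (6.1).

The interior block of $K(z)$ therefore has inverse of norm $O(n^{-1/2})$. The two diagonal blocks of this inverse are
$$\big(\mathrm{Id}-Y_0^T(X_0Y_0^T)^{-1}X_0\big)/d\quad\text{and}\quad d\,(X_0Y_0^T)^{-1}.$$
The first has trace $(l-k)/d$.

*The border.* Write $S,S',\nu,\nu'$ for the values of $S$ and $\nu$ at $s$ and $\tau$. The projections of $\hat x$ and $\hat p$ on $\mathbf 1^\perp$ supply the two remaining directions. Their squared lengths tend to $S$ and $S'$.

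An entry of $G-zH$ has covariances $C_1(z)=(1+z)/\sigma_1$ and $C_2(z)=(1+\delta z)/\sigma_2$ with the corresponding entries of $U$ and $V$. Gaussian regression gives
$$E'(G-zH)=C_1(z)\,(R'\hat p-\tau\mathbf 1)\hat x^T+C_2(z)\,\hat p\,(s\mathbf 1-R\hat x)^T+o(\sqrt n).$$
Indeed, this expression has the form required of a regression on $U\hat x$ and $V^T\hat p$. By the last two equations of (5.5), it satisfies $U\hat x=-\tau\mathbf 1$ and $V^T\hat p=s\mathbf 1-r\hat x$ up to $o(\sqrt n)$.

Put $P_i=C_i(z)C_i(z^*)/(1+\delta)$. Apart from their common entry, the border row and column are centered, and are independent of each other and of the interior. Corresponding entries of $X(z)$ and $X(z^*)$ have expected product $(1+\delta)(1-SP_1)+o(1)$ in the column, and $(1+\delta)(1-S'P_2)+o(1)$ in the row.

The interior inverse has bounded Hilbert–Schmidt norm, so its quadratic forms in these vectors fluctuate by $O(1)$. Up to $o(\sqrt n)$, the Schur complement of the interior block is thus
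$$\begin{pmatrix}\dfrac{d\,(l-kSP_1)}{l-k}&N(z^*)\\[2mm]-N(z)&\dfrac{(1+\delta)(l-k)(1-S'P_2)}d\end{pmatrix},\qquad N(z)=\sqrt{SS'}\,\big(C_1(z)R'-C_2(z)R\big).$$

Let $y=(z+z^*)/(1+\delta)$, so that $|y|\le1$. Then
$$P_1=\frac{1+y}2,\qquad P_2=1-\frac{\delta(1-y)}{1+\delta^2},\qquad\frac{C_1(z)C_2(z^*)+C_1(z^*)C_2(z)}{1+\delta}=\frac1\rho+\rho y.$$
In particular $P_1,P_2$ lie in the disc with diameter $[0,1]$. Using $SR^2=l\nu$, $S'R'^2=k\nu'$ and $RR'=\rho l$, we find that the determinant, divided by $(1+\delta)l$, tends to
$$\Delta=1-\rho^2\kappa S(1-\nu')P_1-S'(1-\nu)P_2-SS'\big[1-\rho^2+\rho^2P_1(2-\kappa P_2)\big].$$
The bracket has modulus at most 2. By (3.2), $S\nu'+S'\nu\ge2SS'/\sqrt\kappa>2SS'$. Hence
$$|\Delta-1|\le S+S'-(S\nu'+S'\nu-2SS')<S+S'\le1.$$
So $\Delta\ne0$, and $\|K(z)^{-1}\|\le C/\sqrt n$ with probability tending to one. ■

**Lemma 9:**

Let $\Sigma$ be a compact set of balanced profiles with $\kappa>1$. For all profiles near $\Sigma$, $P'(|f(1)|\le e^{\gamma n}F)\le e^{-\gamma n}$.

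■ Choose orthonormal bases $\hat x,x',\dots$ and $\hat p,p',\dots$ with $\mathbf 1$ in the span of the first two vectors of each. Given the other entries of $M(1)$, the entries $\hat p\cdot X(1)x'$ and $p'\cdot X(\delta)\hat x$ are independent normal variables with variances at least $1-\rho^2$. The determinant is affine in each.

Under $P'$ we have $X(1)x=(b_0+\theta)\mathbf 1$ and $X(\delta)^Tp=(c_0-\theta)\mathbf 1-dx$. Expanding along the columns $\hat x$ and $\hat p$ shows that the product of the two entries has coefficient
$$\pm\frac{(b_0+\theta)\,p'\cdot\mathbf 1}{|x|}\cdot\frac{(c_0-\theta)\,x'\cdot\mathbf 1}{|p|}\cdot f_0$$
in $f(1)$, where $f_0$ is the corresponding determinant for the interior block. Both fractions exceed one in modulus, by (5.2) and $S>0$. So $P'(|f(1)|\le e^{-\varepsilon n}|f_0|)\le Ce^{-\varepsilon n/2}$ for every $\varepsilon>0$.

Relabel the dimensions of the interior as $k$ by $l$. It remains to show, for unconditioned $U,V$ of this size, that outside exponentially small probability
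$$|\det UV^T|\ge e^{\gamma n}\rho^k\,l!/(l-k)!.\tag{6.2}$$

Let $T$ be the diagonal matrix of singular values of $U$. Then $\det UV^T$ has the law of $\det T\det N$, where $N=\rho T+\sqrt{1-\rho^2}\,Z$ and $Z$ is an independent standard $k$ by $k$ matrix. Expansion in minors gives
$$E(\det N)^2=\sum_j(1-\rho^2)^j\rho^{2(k-j)}\frac{k!}{(k-j)!}\,\frac{l!}{(l-k+j)!}.$$
Consecutive terms have ratio $(1-\rho^2)(k-j)/\big(\rho^2(l-k+j+1)\big)$. Since $k/l$ exceeds $\rho^2$ by a fixed amount, this ratio is above $1+\gamma$ for $j\le\gamma n$. Hence
$$E(\det N)^2\ge e^{\gamma_1n}\rho^{2k}\,l!/(l-k)!$$
for some $\gamma_1>0$.

Let $L=\sum_i\log\max(s_i,\epsilon\sqrt n)$, the sum being over the singular values of $N$. It is a $C/\epsilon$-Lipschitz function of $(U,Z)$, and $e^L\ge|\det N|$. Gaussian concentration gives $2EL\ge\log E(\det N)^2-O(1)$. It then gives $2L\ge\log E(\det N)^2-\gamma_1n/4$ outside exponentially small probability.

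To compare $L$ with $\log|\det N|$, note that
$$e^L/|\det N|=\max_j(\epsilon\sqrt n)^j\|\wedge^jN^{-1}\|\le\sum_E(\epsilon\sqrt n)^{|E|}/\mathrm{vol}_E.$$
Here $\mathrm{vol}_E$ is the volume of the rows in the set $E$, projected orthogonally to the other rows. Given $T$ and the other rows, it is the absolute determinant of a shifted Gaussian matrix of order $j=|E|$. So its power $-\frac12$ has mean at most $C^j(j!)^{-1/4}$. Summing over $E$, the mean of $(e^L/|\det N|)^{1/2}$ is at most $\exp(C\epsilon^{2/5}n)$. For small $\epsilon$, Markov's inequality gives $\log|\det N|\ge L-\gamma_1n/8$ outside exponentially small probability.

Finally, $(\det T)^2$ is a product of independent variables $\chi^2_l,\dots,\chi^2_{l-k+1}$. Its moment of order $-\frac14$ shows that it exceeds $e^{-\gamma_1n/4}\,l!/(l-k)!$ outside exponentially small probability. Together these bounds give (6.2). ■

## 7. THE PIVOT PATH AND THE PROOF OF THE THEOREM

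**Lemma 10:**

Let $\lambda\ne\lambda_c$. With overwhelming probability the following hold.

(a) Suppose a solution has $\theta=0$ and $l\ge\varepsilon_1n$, and its $f$ has no zero in $\mathcal A$. Then $\lambda>\lambda_c$ and its basis is regular. Its profile is within any preassigned distance of the balanced profile with $s>s_c$ and $\Lambda(s)=\lambda$.

(b) If $\lambda>\lambda_c$ and one basis of a corner is regular, so is the other.

■ A corner with $p=0$ has $l=n$ and $K=d\,\mathrm{Id}$ for both bases. By Lemma 5 we may therefore assume that $k>\varepsilon_2n$ and that the profile lies in a fixed compact set.

Let $\Sigma$ consist of the balanced profiles in this set with $\Lambda=\lambda$ in case (a), or $\Lambda\ge\lambda$ in case (b). It omits $s_c$, so it splits into compact sets $\Sigma_-$, where $\kappa<1$, and $\Sigma_+$, where $\kappa>1$. In case (a), Lemma 3 shows that $\Sigma_-$ is empty for $\lambda<\lambda_c$ and is one point for $\lambda>\lambda_c$.

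Fix $\varepsilon>0$. By Lemma 4 we need only count exceptions for which the basis in the hypothesis has $|f(1)|\le e^{\varepsilon n}F$. In case (a) we use (5.4).

In case (b) we use the same formula with $\theta$ as one more unknown and the extra vanishing slack as one more equation. By Cramer's rule, the absolute Jacobian is $|\det M(1)|$ for the regular basis, times the absolute $\theta$-derivative along that basis of the variable which reaches zero at the corner. By (5.3) this is at most $n^Ce^{\varepsilon n}d^{\,l-k}F$. The extra equation replaces one factor $\Phi(-s)$ or $\Phi(-\tau)$ by a normal density. This costs at most $n^C$, since $|x|$ and $|p|=d|x|/(\sigma_2r)$ are at least $\gamma/\sqrt n$.

In both cases the expected number of exceptions is at most
$$n^Ce^{\varepsilon n}\sup_\theta\sum_{I,J}\int P'(\text{exception})\,W.$$
Near $\Sigma_+$ the probability is exponentially small by Lemma 9, and near $\Sigma_-$ by Lemma 8. By (5.7) the total mass of $W$ on bounded profiles is at most $n^C$. By (5.2) and (5.6), the remaining profiles are bounded away from all balanced ones, so Lemma 6 applies to them. None of these exponential rates depends on small $\varepsilon$. Taking $\varepsilon$ below all of them completes the proof. ■

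We now prove the Theorem.

*Stable programs have regular bases.* A stable optimal stationary program is competitive by Lemma 1. It has $l>\varepsilon_1n$ by Lemma 7, and its $f$ has no zero in $\mathcal A$ by Lemma 2. So Lemma 10(a) applies. This proves part (b). For $\lambda>\lambda_c$ it shows that every stable program has a regular basis and the stated proportions.

*There is exactly one regular branch.* Let $\lambda>\lambda_c$. Each basis is feasible on an interval of $\theta$. At a corner, the extra variable of the larger basis equals the corresponding slack of the smaller basis times
$$-\det M_{\rm small}(1)/\det M_{\rm large}(1).$$
If one of the bases is regular, then both are, and both determinants are positive by (5.3). So their intervals lie on opposite sides of the corner.

Every solution with a regular basis therefore extends, through regular bases, to a continuous piecewise affine branch defined for all $\theta\in[0,c_0)$. Near each of its points the branch contains all solutions, so two branches that meet coincide. For $\theta$ near $c_0$, the inequality $dx_j\le c_0-\theta$ forces $u>0$. The only solution is then $p=0$, $x=(c_0-\theta)\mathbf 1/d$, and its basis is regular.

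Hence there is exactly one branch. By Lemma 2(a) its endpoint at $\theta=0$ is a local turnpike, and it is the only stable program.

Lemke's algorithm starts at $\theta=c_0$. However the ties are broken, its first $n$ pivots remove all the $v_j$ from the basis. It then follows the branch, with one pivot at each corner and one at the end.

*The number of corners.* On a regular segment with $k\ge1$, the derivatives in $\theta$ satisfy $M(1)(\dot x,\dot p)=-(\mathbf 1,\mathbf 1)$. The vector $\big(\mathbf 1/(b_0l),-\mathbf 1/(c_0k)\big)$ solves this with error $O(\sqrt n/\mu)$. So by (5.3), and then (5.1),
$$|\dot x|+|\dot p|\le\frac C\mu,\qquad\Big|\frac{d(\tau|x|)}{d\theta}\Big|\le\frac{C\sqrt n}\mu,\qquad\Big|\frac{d(s|p|)}{d\theta}\Big|\le\frac C\mu.\tag{7.1}$$
Also $|x|\ge\gamma/\sqrt n$. At a corner with $x_j=v_j=0$ we have $s=(V^T\hat p)_j\le C\sqrt n$. There $r\le Cn$, and so $|p|\ge\gamma/n$.

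Lemma 10 and (7.1) hold with overwhelming probability. So they hold simultaneously, with common constants, in all $m+n$ economies obtained by deleting one good or one activity. A corner of our branch at good $i$ is a solution with a regular basis of the economy without $i$. It therefore lies on the branch of that economy, which is independent of row $i$, and it is a zero of $\tau|x|+U_i\cdot x$ along that branch. Likewise a corner at activity $j$ is a zero of $(V^Tp)_j-s|p|$, with $|p|\ge\gamma/n$, along a branch independent of column $j$.

For deterministic piecewise affine $g(\theta)$, $y(\theta)\neq0$ and a standard normal vector $Z$, Rice's formula bounds the expected number of zeros of $g+Z\cdot y$ by
$$C\int\frac{|\dot g|+|\dot y|}{|y|}\,d\theta.$$
By (7.1) the integrand is $O(n/\mu)$ in both cases, and $\theta$ ranges over a length at most $\mu$. The initial segment, where $p=0$, adds at most one zero. Each index thus contributes $O(n)$ corners in expectation, outside an event of negligible probability. The total is $O(n^2)$, and Markov's inequality gives the bound $n^2\log n$. ■

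## 8. AN EXAMPLE

Take $\alpha=\rho^2$. Then $s=\tau=0$ satisfies (3.1) and $\kappa=1$, so
$$\lambda_c=\frac{\sigma_2(1-\rho^2)}{\rho\sqrt2}=\frac{(1-\delta)^2}{2(1+\delta)}.$$
As $\lambda$ decreases to this value, the stable program uses half of the activities and half of the goods are scarce. For $\delta=0.9$ we have $\alpha=361/362$ and $\lambda_c=1/380$.

In general $s_c$ and $\tau(s_c)$ depend only on $\alpha/\rho^2$, and they do so continuously. With equally many goods and activities it follows that $\lambda_c\sim(1-\delta)^2/4$ as $\delta\to1$.

The Theorem does not cover $\lambda=\lambda_c$. Above the threshold it does not exclude further, unstable, stationary programs, and it asserts convergence only from nearby initial conditions. Below the threshold it gives no bound on the number of pivots.

**Conclusion:**

In the large Gaussian economy, with probability tending to one and away from the critical curvature, a stable optimal stationary program exists exactly when $\lambda>\lambda_c$. When it exists it is unique, and the complementary pivot algorithm finds it in polynomially many steps.
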